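# Lower Bounds for Planar Maximum Covering Location by Ellipses with Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In planar maximum covering with rotation, ellipses of given shape are translated and rotated to cover demand points of the largest total weight. The exact algorithm of Tedeschi and Andretta lists every placement of an ellipse through three of the $n$ points, at most six per triple. We determine how long this list can be in terms of the axis ratio $\rho>1$. For $\rho\le 5/4$, its maximum length is exactly $2\binom n3+4\lfloor \frac n3\rfloor\lfloor \frac{n+1}3\rfloor\lfloor \frac{n+2}3\rfloor$, and this formula fails for every $\rho>\sqrt2$ once $n$ is large. For $n\ge720\sqrt\rho$, the maximum is $(6-\Theta(\rho^{-1/2}))\binom n3$. For every $\rho$, removing the redundant candidates can still leave $\Omega(n^3)$ of them.

We also give a conditional lower bound for all algorithms. For any fixed unequal rational semi-axes, an $\mathcal O(n^{3-\delta})$ algorithm for one ellipse and unit weights, with $0<\delta<1$, would decide CNF satisfiability, with $V$ variables and polynomially many clauses of unbounded length, in time $2^{(1-\delta/3)V+o(V)}$.

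*Keywords:* Covering, Ellipses, Extremal Geometry, Lower Bounds

## 1. Introduction

The Planar Maximum Covering Location Problem asks where to put facilities in the plane so that the demand within their reach is as large as possible. Since [1], a standard way to solve it has been to replace the plane by a finite list of candidate locations. In [2], the case of one disk is solved in quadratic time. Elliptical coverage was considered in [3], and [4] allowed the ellipses to rotate. We refer to this last version as MCER.

In [5], Tedeschi and Andretta give a candidate list for MCER. Its main part comes from the Ellipse by Three Points Problem (E3P), which asks for all placements of a given ellipse through three given points. They prove that E3P has at most six solutions, so that the list has at most $n^3$ elements. Their experiments suggest that these bounds may be far from tight. Random triples never gave more than two solutions, and the lists were short once redundant candidates had been removed. Four solutions were seen only for isosceles triangles and six only for equilateral ones, and whether this must be so was left open.

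We know of no earlier study of the worst-case size of this list, nor of a cubic lower bound for placing one ellipse. Finding a deepest point among disks is 3SUM-hard [6], but this concerns quadratic time, and the 3SUM hypothesis was refuted in [7]. Hardness of related geometric problems has since been revisited in [8, 9]. In [10], lower bounds that grow with the number of degrees of freedom are derived from $k$-SUM for placing one polygon inside another. On the extremal side, the closest work is [11], which determines how many triples of a planar set can be almost congruent to an equilateral triangle.

We study three ways in which the results of [5] might be improved. The first is a better count of the candidates. We find the exact worst case for axis ratios $\rho\le5/4$, which is about $13n^3/27$ (Theorem 1). For large $n$, we show that the largest average number of solutions per triple falls short of six by $\Theta(\rho^{-1/2})$ (Theorem 2). Along the way we answer the open question: for every $\rho>1$, there are scalene triangles with exactly four and with exactly six solutions.

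The second is a better reduction of the list. We show that every list chosen independently of the weights needs $\Omega(n^3)$ elements in the worst case, however close the ellipse is to a circle (Theorem 3).

The third is a different algorithm altogether. We show that a truly subcubic algorithm for one ellipse would beat exhaustive search for CNF satisfiability by an exponential factor (Theorem 4). As a lower bound, this last result is conditional. The others are unconditional.

## 2. Definition

Fix semi-axes $a>b>0$, and let
$$\rho=\frac ab,\qquad \varepsilon=\frac ba,\qquad \kappa=\frac{a-b}{a+b}.$$
A *placement* is a pair $(q,\theta)$ of a center and an angle modulo $\pi$. It covers the closed elliptical region $E(q,\theta)$ with these semi-axes whose major axis has direction $\theta$. Given a set $\mathcal P$ of $n$ distinct points with positive weights, MCER asks for $m$ placements whose union covers the largest weight. Different shapes are allowed in [5], but our instances need only one.

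For a triple of points $T$, let $\nu(T)$ be the number of placements with $T\subset\partial E(q,\theta)$. Then $\nu(T)\le6$ by [5, Lemma 2], and $\nu(T)=0$ if $T$ is collinear.

**Definition 1.** Let $S^{(3)}(\mathcal P)$ be the set of placements with at least three points of $\mathcal P$ on the boundary. For $n\ge3$, let $M_\rho(n)$ be the maximum of $|S^{(3)}(\mathcal P)|$ over all $n$-point sets.

The candidate list of [5] consists of $S^{(3)}(\mathcal P)$ and at most $n^2$ further placements. We have
$$|S^{(3)}(\mathcal P)|\le\sum_{T\subset \mathcal P,\ |T|=3}\nu(T),\tag{1}$$
with equality if no placement has four points of $\mathcal P$ on its boundary. We call such a set *generic*.

Points drawn independently and uniformly from arcs of one circle are generic with probability one. Indeed, three of them lie on at most six placements, and each of these meets the circle in at most four points.

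## 3. Counting the ellipses of a given shape through three points

In this section, we write E3P in a product form. We then use it to construct triangles with many solutions, and to restrict what such triangles can look like.

### 3.1. A product form for E3P

Let $T$ be a triangle with circumradius $R$ and side directions $\alpha_1,\alpha_2,\alpha_3$. These directions cut the circle $\mathbb R/\pi\mathbb Z$ into three *gaps*, whose lengths are the angles of $T$. Define
$$g(x)=\sin^2x+\varepsilon^2\cos^2x,\qquad G(\theta)=\prod_{j=1}^3g(\theta-\alpha_j).$$
Also let
$$\zeta_j=e^{-2i\alpha_j},\qquad P(z)=\prod_{j=1}^3(1-\kappa\zeta_jz),\qquad R_0=\frac{8a^2b^2}{(a+b)^3}.$$
The next lemma restates Equation 4 of [5]. It is equivalent to MacCullagh's classical formula for the circumradius of a triangle inscribed in an ellipse.

**Lemma 1.** *The number $\nu(T)$ is the number of solutions $\theta$ modulo $\pi$ of $G(\theta)=(\varepsilon b/R)^2$. This equation is equivalent to $|P(e^{2i\theta})|=R_0/R$.*

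*Proof.* Rotate by $-\theta$ and multiply the first coordinate by $\varepsilon$. The ellipses with angle $\theta$ become the circles of radius $b$. The length of side $j$ is multiplied by $\sqrt{g(\theta-\alpha_j)}$, and the area by $\varepsilon$. The circumradius is the product of the sides divided by four times the area, so it becomes $R\sqrt{G(\theta)}/\varepsilon$. There is one placement with angle $\theta$ through $T$ if this equals $b$, and none otherwise. The second form follows from $g(x)=\frac{(1+\varepsilon)^2}4|1-\kappa e^{2ix}|^2$. □

Let $s_k=\sum_j\zeta_j^k$ and $\omega=\zeta_1\zeta_2\zeta_3$. We will use the expansions
$$P(z)=1-\kappa s_1z+\kappa^2\omega\bar s_1z^2-\kappa^3\omega z^3,\tag{2}$$
$$F(\psi):=\log|P(e^{i\psi})|=-\sum_{k\ge1}\frac{\kappa^k}k\operatorname{Re}(s_ke^{ik\psi}).\tag{3}$$
By (2), $G$ is a trigonometric polynomial of degree exactly three in $2\theta$. Also, $s_1=0$ if and only if $T$ is equilateral.

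### 3.2. Triangles with many solutions

**Lemma 2.** *Let $T$ be a triangle with circumradius $R$.*

*(i) If $R=R_0$, then $\nu(T)\ge2$. If, in addition, the angles of $T$ are close enough to $\pi/3$, then $\nu(T)=6$.*

*(ii) If $R=b$, then $G(\alpha_j)<\varepsilon^2$ for each $j$. If the angles $A,B$ at two vertices satisfy*
$$\sin^2(A/2)\,\sin(A/2+B)\ge\varepsilon,\tag{4}$$
*then $G>\varepsilon^2$ at the midpoint of the gap of $A$, so the interior of that gap contains at least two solutions.*

*Proof.* (i) The equation is $F=0$. By (3), $F$ has mean zero. As it is not constant, it takes both signs and has at least two zeros.

For an equilateral triangle, $|P(e^{2i\theta})|=|1-\kappa^3e^{6i(\theta-\alpha_1)}|$. This is alternately $1-\kappa^3$ and $1+\kappa^3$ at the six angles $\alpha_1+k\pi/6$. The resulting six sign changes of $F$ persist when the side directions are perturbed.

(ii) The equation is $G=\varepsilon^2$. We have $g(0)=\varepsilon^2$ and $g\le1$, with equality only at $\pi/2$. No side is perpendicular to both others, so $G(\alpha_j)<\varepsilon^2$. At the midpoint of the gap of $A$,
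$$G=g(A/2)^2g(A/2+B)>\sin^4(A/2)\sin^2(A/2+B)\ge\varepsilon^2.\qquad\square$$

This settles the question raised in Section 4.5 of [5].

**Corollary 1.** *For every $\rho>1$, there are scalene triangles with exactly six and with exactly four solutions.*

*Proof.* Lemma 2(i) gives a scalene $T$ with $\nu(T)=6$. Its function $G$ has three local maxima, three local minima lying below all of them, and no other critical points. Scaling $T$ leaves $G$ unchanged and realizes any positive level in Lemma 1.

Suppose the maxima are not all equal. If the lowest is unique, a level just above it is attained exactly four times. If two are lowest, their common level is attained exactly four times. The same argument applies to the minima.

In the remaining case, $(G')^2$ and $(\max G-G)(G-\min G)$ have degree six in $2\theta$ and the same six double zeros, so they are proportional. Differentiating shows that $G''$ is an affine function of $G$, so $G$ has only one nonconstant harmonic. But by (2), the coefficients of $z^2$ and $z^3$ in $|P(z)|^2$ on the unit circle are $\kappa^2(1+\kappa^2)\omega\bar s_1$ and $-\kappa^3\omega$. Both are nonzero, a contradiction. □

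### 3.3. Necessary conditions for many solutions

We begin with ellipses of small eccentricity.

**Lemma 3.** *If $\rho\le5/4$ and $\nu(T)\ge3$, then every side of $T$ has length strictly between $\sqrt2R_0$ and $2R_0$.*

*Proof.* Here $\kappa\le1/9$. Let $\sigma=|s_1|$. By (3),
$$F'(\psi)/\kappa=\sigma\sin(\psi+\psi_0)+r(\psi)$$
for some $\psi_0$, where
$$\sqrt{r^2+(r')^2}\le\Gamma:=\sum_{k\ge2}k\kappa^{k-1}|s_k|.$$

Suppose that $\Gamma<\sigma$. At a zero of $F'$, we have $\sigma^2\cos^2(\psi+\psi_0)=\sigma^2-r^2>(r')^2$. Thus the cosine is nonzero there, and $F''$ has its sign. It follows that $F'$ has at most one zero on each of the two half-circles where the cosine has constant sign. This contradicts Rolle's theorem, since $F$ takes one value three times on the circle. Hence $\sigma\le\Gamma$.

Using $|s_k|\le3$, we get $\sigma\le3\left((9/8)^2-1\right)=51/64$, and the terms with $k\ge3$ contribute at most $51/64-2/3=25/192$. Since $s_2=s_1^2-2\omega\bar s_1$,
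$$\sigma\le\tfrac29(\sigma^2+2\sigma)+\tfrac{25}{192},\qquad\text{that is,}\qquad 5\sigma-2\sigma^2\le\tfrac{75}{64}.$$
The function $5\sigma-2\sigma^2$ increases on $[0,1]$ and equals $1.32$ at $0.3$. Therefore $\sigma<0.3$.

By (2), $|P(z)-1|\le(\kappa+\kappa^2)\sigma+\kappa^3<0.04$ on the unit circle. As a solution exists, $0.96<R_0/R<1.04$.

By the law of sines, the sides of $T$ have lengths $R|\zeta_j-\zeta_k|$. If $l$ is the third index, then
$$|\zeta_j-\zeta_k|^2=4-|s_1-\zeta_l|^2\in[2.31,\,3.51].$$
Finally, $2.31/1.04^2>2$ and $3.51/0.96^2<4$. □

The next lemma holds for every axis ratio. It uses the fact that, when there are six solutions, all the complex roots of the equation are real.

**Lemma 4.** *Suppose that $\nu(T)=6$. Then every altitude of $T$ is less than $4b$. Moreover, if $A$ is the smallest angle of $T$ and $\ell$ is its second longest side, then $A^2\ell>b/(3\rho)$.*

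*Proof.* Let $\lambda=(\varepsilon b/R)^2$ and $H=G-\lambda$, and let $\theta_1,\dots,\theta_6$ be the real zeros of $H$ modulo $\pi$. Then $H$ is a constant multiple of $\prod_k\sin(\theta-\theta_k)$, so $H'/H=\sum_k\cot(\theta-\theta_k)$.

Choose $\tau>0$ with $\tanh\tau=\varepsilon$. For real $x$, the number $\cot(x+i\tau)$ has negative imaginary part and modulus at most $1/\varepsilon$. Hence, on the line $\operatorname{Im}\theta=\tau$, the argument of $H$ is strictly decreasing and
$$|H'/H|\le6/\varepsilon.\tag{5}$$
From $g(z)=(1-\varepsilon^2)\sin(z-i\tau)\sin(z+i\tau)$, we obtain
$$g(x+i\tau)=\sin x\,\big((1+\varepsilon^2)\sin x+2i\varepsilon\cos x\big).$$
In particular, $g(i\tau)=0$, $g'(i\tau)=2i\varepsilon$, and
$$\sin^2x\le|g(x+i\tau)|\le|x|\sqrt{x^2+4\varepsilon^2}.\tag{6}$$

Let $\beta,\gamma$ be the angles adjacent to side $j$. At $\alpha_j+i\tau$, we have $H=-\lambda$ and $|H'|\ge2\varepsilon\sin^2\beta\sin^2\gamma$. Now (5) gives $R\sin\beta\sin\gamma\le\sqrt3\,b$. The altitude onto side $j$ is $2R\sin\beta\sin\gamma$, which proves the first claim.

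Next, let $x$ run through the gap of $A$. The value $H(x+i\tau)$ starts and ends at $-\lambda$, so its argument decreases by at least $2\pi$. By (5), this forces $A>\varepsilon$. It also shows that $H(x+i\tau)$ is real and positive for some $x$ in the gap, and there $|G(x+i\tau)|>\lambda$.

Let $B$ be the second smallest angle. This $x$ is at distances $y$ and $A-y$ from the ends of the gap, for some $y$, and within $A+B\le2B$ of the third direction. By (6),
$$\lambda<y(A-y)\cdot5A^2\cdot2B\sqrt{8B^2}\le5\sqrt2\,A^4B^2.$$
Thus $\varepsilon b<3A^2BR$. Since $B<\pi/2$, we have $\ell=2R\sin B\ge RB$, and the second claim follows. □

## 4. The maximum size of the candidate list

### 4.1. Ellipses of small eccentricity

Let $t(n)=\lfloor \frac n3\rfloor\lfloor \frac{n+1}3\rfloor\lfloor \frac{n+2}3\rfloor$. We use Zykov's theorem [12]: a graph on $n$ vertices with no complete subgraph on four vertices has at most $t(n)$ triangles.

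The three clusters in our construction are those used by Erdős and Purdy for almost equilateral triangles (see [11]). We put them on a circle of radius $R_0$, which makes all the other triples contribute as well.

**Theorem 1.** *For every $\rho>1$ and $n\ge3$,*
$$M_\rho(n)\ge2\binom n3+4t(n),$$
*with equality if $\rho\le5/4$. If $\rho>\sqrt2$, then $M_\rho(n)\ge\frac72\binom n3$, so equality fails for all large $n$.*

*Proof.* Inscribe an equilateral triangle in a circle of radius $R_0$. Distribute $n$ generic points as evenly as possible among three short arcs around its vertices. By Lemma 2(i), the $t(n)$ triples meeting all three arcs have six solutions, and every other triple has at least two. This proves the first inequality.

Let $\rho\le5/4$, and let $\mathcal P$ be any $n$-point set. Join two points if their distance lies strictly between $\sqrt2R_0$ and $2R_0$. Among any four points of the plane, some three form an angle of at least $\pi/2$, so the largest distance is at least $\sqrt2$ times the smallest. Hence no four points are pairwise joined. By Lemma 3 and Zykov's theorem, at most $t(n)$ triples have more than two solutions. Each has at most six, and (1) gives the upper bound.

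Now let $\rho>\sqrt2$. With $v=(1-\varepsilon^2)\sin^2\theta$,
$$G_0(\theta):=g(\theta)\,g(\theta-\pi/2)^2=(\varepsilon^2+v)(1-v)^2.$$
Its derivative in $v$ at $v=0$ is $1-2\varepsilon^2>0$. Thus $G_0(\pm\theta_0)>\varepsilon^2$ for some $\theta_0\in(0,\pi/2)$.

Take the circle of radius $b$ centered at the origin, and put $n$ generic points on two short arcs around $(0,\pm b)$. A triple meeting both arcs has side directions close to $0,\pi/2,\pi/2$. Its function $G$ exceeds $\varepsilon^2$ at $\pm\theta_0$, and is below $\varepsilon^2$ at the side directions by Lemma 2(ii). So it has at least four solutions. A triple within one arc has $G(\alpha_1)<\varepsilon^2$ and $G(\pi/2)$ close to $1$, so it has at least two.

A random division of the points between the arcs makes three quarters of the triples meet both, on average. Some division therefore gives at least $\frac72\binom n3$ placements. In comparison, $2\binom n3+4t(n)=(\frac{26}9+o(1))\binom n3$. □

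We do not know whether equality holds throughout the range $5/4<\rho\le\sqrt2$.

### 4.2. Elongated ellipses

For elongated ellipses, almost all triples can have six solutions at once. The next theorem gives the order of the unavoidable loss. We have not optimized its constants.

**Theorem 2.** *Let $\rho>1$ and $n\ge3$.*

*(i) If $n^3\le3\rho$, then $M_\rho(n)=6\binom n3$.*

*(ii) We always have $M_\rho(n)\ge\left(6-\frac{24}{\sqrt\rho}\right)\binom n3$.*

*(iii) If $n\ge720\sqrt\rho$, then $M_\rho(n)\le\left(6-\frac1{2160\sqrt\rho}\right)\binom n3$.*

*Proof.* (i) Take a regular $n$-gon of circumradius $b$. All angles of its triangles are at least $\pi/n$. Hence $\sin(A/2)\ge1/n$ and $\sin(A/2+B)\ge\sin\frac{3\pi}{2n}\ge3/n$. So (4) holds for every angle of every triangle. The sign changes given by Lemma 2(ii) persist under a small generic perturbation along the circle.

(ii) Draw the points independently and uniformly from a circle of radius $b$. For a fixed triple, the angles $(A,B)$ at two given vertices are uniform on $\{A,B>0,\ A+B<\pi\}$, with density $2/\pi^2$. Put $y=A/2+B$. If (4) fails, then $A<\pi\sqrt{\varepsilon/\sin y}$. This has probability at most
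$$\frac{2\sqrt\varepsilon}\pi\int_0^\pi\frac{dy}{\sqrt{\sin y}}\le4\sqrt\varepsilon,$$
where we used $\sin y\ge2y/\pi$ on $[0,\pi/2]$. By Lemma 2(ii), the expected value of $\nu(T)$ is at least $6(1-4\sqrt\varepsilon)$. The set is generic with probability one, so the claim follows.

(iii) Call a triple *full* if it has six solutions, and let $K=120\sqrt\rho$, so that $n\ge6K$. We claim that every $p\in\mathcal P$ belongs to at least $n^2/(36K)$ triples that are not full.

If every pair $\{p,q\}$ lies in fewer than $n/3$ full triples, then each lies in at least $n/2$ other triples, and the claim holds. Otherwise, there are a point $q$ and a set $X$ of at least $n/3$ points $r$ for which $\{p,q,r\}$ is full. The points of $X$ are within $2a$ of $p$. By Lemma 4, they are also within $4b$ of the line $pq$.

Let $X_0$ contain the points of $X$ within $8b$ of $p$. For $i\ge1$, let $X_i$ contain those whose distance from $p$ lies in $(2^{i+2}b,2^{i+3}b]$. The directions from $p$ to $X_i$ lie in two arcs of length at most $\pi2^{-i}$, and $X_i$ is empty unless $2^i\le\rho$. Cut these arcs into pieces of length at most $\gamma_i=(24\rho\,2^i)^{-1/2}$. This partitions $X$ into at most
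$$\sum_{i\ge0,\ 2^i\le\rho}2\left\lceil\pi\sqrt{24\rho}\;2^{-i/2}\right\rceil\le33\sqrt\rho\sum_{i\ge0}2^{-i/2}\le K$$
classes.

Suppose that $r,r'\in X_i$ lie in the same class. Either $p,r,r'$ are collinear, or their triangle has $A\le\gamma_i$ and $\ell\le2^{i+3}b$, so that $A^2\ell\le b/(3\rho)$. By Lemma 4, the triple is not full. Since $|X|\ge2K$, convexity gives at least
$$\frac{|X|}2\left(\frac{|X|}K-1\right)\ge\frac{|X|^2}{4K}\ge\frac{n^2}{36K}$$
such pairs, which proves the claim.

Summing over $p$, at least $n^3/(108K)\ge\binom n3/(18K)$ triples have at most five solutions. Now apply (1). □

## 5. Candidates that survive every reduction

In Section 6.1 of [5], a candidate is discarded when another one covers all of its points. The results above do not say how many candidates remain after this step. In this section, we build point sets whose best placements form a three-dimensional grid.

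The points lie close to one ellipse, where small motions act almost linearly. Linearizing small motions is a familiar device in placement lower bounds (see [10]). For an ellipse, the linear conditions that arise are restricted to the following family.

**Definition 2.** For a unit vector $u=(u_1,u_2)$ and $\xi=(x,y,z)$, let
$$\Lambda_u(\xi)=u_1x+u_2y+u_1u_2z/12.$$
A *form* with direction $u$ and scale $d$ is a function $L=d\Lambda_u$, where $u$ is rational, $d$ is a positive integer, and $L$ has integer coefficients.

The four forms obtained from the directions $(\pm u_1,\pm u_2)$ with a common scale sum to zero. The *basic* forms are $x$, $y$ and $15x+20y+z$. Their directions are $(1,0)$, $(0,1)$ and $(\frac35,\frac45)$, and their scales are $1$, $1$ and $25$.

**Lemma 5.** *Let $N\ge1$, $h\ge0$ and $D\ge25$ be integers. Let $L_1,\dots,L_h$ be forms of scale at most $D$, let $f_1,\dots,f_h\colon\mathbb Z\to\{0,1\}$, and put $\Phi(\xi)=\sum_jf_j(L_j(\xi))$. There are a set $\mathcal P$ of $\mathcal O((h+1)^2DN)$ points, with an absolute implied constant, and an integer $Z>|\mathcal P|/2$, such that:*

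*(i) for every $\xi\in\mathbb Z^3\cap[-N,N]^3$, some placement covers exactly $Z+\Phi(\xi)$ points, and different $\xi$ give different covered sets;*

*(ii) no placement covers more than $Z+\max_{\xi\in\mathbb Z^3}\Phi(\xi)$ points.*

*For fixed rational $a,b$, the coordinates are rationals with $\mathcal O(\log|\mathcal P|)$ bits. In that case, $\mathcal P$ and $Z$ can be computed with $\mathcal O(|\mathcal P|)$ evaluations of the $f_j$ and near-linear additional time.*

*Proof.* Divide the two coordinates by $a$ and $b$, respectively. A placement becomes $\{p:(p-q)^TQ(p-q)\le1\}$, where $q$ is the rescaled center, $\det Q=1$, and
$$Q_{11}=1+(\rho^2-1)\sin^2\theta,\quad Q_{22}=1-(1-\varepsilon^2)\sin^2\theta,\quad Q_{12}=(\varepsilon-\rho)\sin\theta\cos\theta.$$
Let $\eta>0$ be small, to be fixed below. We give the placement the coordinates $\xi=(x,y,z)$ defined by $q=\eta(x,y)$ and $Q_{12}=-\eta z/12$.

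*Confining the ellipse.* Let $U$ consist of the eight vectors $(\pm1,0)$, $(0,\pm1)$ and $(\pm\frac35,\pm\frac45)$, and let $r=1-4N\eta$. Suppose that a placement covers $rU$. The inequalities for $ru$ and $-ru$ give
$$r^2u^TQu+q^TQq+2r|u^TQq|\le1\qquad(u\in U).\tag{7}$$
Hence $u^TQu\le1+\mathcal O(N\eta)$. Since $Q_{11}Q_{22}\ge1$, both diagonal entries are $1+\mathcal O(N\eta)$. The vectors $(\frac35,\pm\frac45)$ then give $Q_{12}=\mathcal O(N\eta)$, and (7) gives $q=\mathcal O(N\eta)$. These constants are absolute.

For small $N\eta$, the formula for $Q_{11}$ forces $|\cos\theta|\ge1/2$. The formula for $Q_{12}$ then gives $\sin\theta=\mathcal O_\rho(N\eta)$. Thus, for an absolute integer $C\ge1$,
$$\|\xi\|_\infty\le CN,\qquad Q_{11},Q_{22}=1+\mathcal O_\rho(N^2\eta^2).\tag{8}$$
Conversely, for small $N\eta$, every $\xi\in[-N,N]^3$ belongs to a placement that satisfies (8).

*Linearizing.* Put $J=4(h+3)$, $K=2CDN+1$ and $\mu=1/(300DJ)$. Consider a point $p=(1+\eta v)u$, with $u$ a unit vector and $|v|\le K$. Under (8),
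$$(p-q)^TQ(p-q)=1+2\eta\big(v-\Lambda_u(\xi)\big)+\mathcal O_\rho(\eta^2K^2).$$
Take $\eta=c_\rho\,\mu/(DK^2)$, with $c_\rho>0$ a small enough rational constant. Then
$$v\le\Lambda_u(\xi)-\mu/D\ \Longrightarrow\ p\text{ is covered}\ \Longrightarrow\ v\le\Lambda_u(\xi)+\mu/D.\tag{9}$$

*The points.* Add the three basic forms to the list. Then add, for every form, the three forms obtained by changing signs in its direction, allowing repetitions. Give each added form the function $f_j=0$. We now have $J$ forms $L_j=d_j\Lambda_{u^{(j)}}$, and their sum is zero.

For each $j$ and each integer $k\in(-K,K]$, create a *step* of $J+f_j(k)-f_j(k-1)$ points $(1+\eta v)u^{(j)}$, with
$$v\in\left[\frac{k-2\mu}{d_j},\frac{k-\mu}{d_j}\right].$$
The steps of form $j$ up to index $k$ contain $J(k+K)+f_j(k)-f_j(-K)$ points in total.

Let $n_1$ be the number of points in all steps. For each $u\in U$, create a *guard* of $n_1+1$ points $(1+\eta v)u$, with $v\in[-4N,-3N]$. There are $9n_1+8=\Theta(J^2K)$ points altogether. Every interval for $v$ has length at least $\mu/D$, so the points can be chosen distinct, with the stated bit length and running time. Let
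$$Z=8(n_1+1)+J^2K-\sum_jf_j(-K).$$
Then $Z\ge8(n_1+1)>|\mathcal P|/2$.

*Proof of (i).* Let $\xi\in\mathbb Z^3\cap[-N,N]^3$. Since $|\Lambda_u(\xi)|\le2N$, its placement covers all guards by (9). Also by (9), it covers the steps with $k\le L_j(\xi)$ and no point of any other step. As $\sum_jL_j=0$, the total is $Z+\Phi(\xi)$. The covered steps of the basic forms determine $\xi$.

*Proof of (ii).* A placement that misses a whole guard covers fewer than $Z$ points. Any other placement covers $rU$ by convexity, so it satisfies (8). Let $k_j=\lfloor L_j(\xi)+3\mu\rfloor$, which lies in $[-K,K]$. By (9), no point of a step of form $j$ with $k>k_j$ is covered. So the number of covered points is at most
$$Z+J\sum_jk_j+\sum_jf_j(k_j).\tag{10}$$
We have $\sum_jk_j\le3\mu J<1$. If this sum is negative, then (10) is less than $Z$, because $J>h$.

Otherwise, the numbers $k_j-L_j(\xi)$ sum to zero. Each is at most $3\mu$, so each has absolute value at most $3\mu J$. Let $\xi'\in\mathbb Z^3$ be the vector at which the three basic forms take their values $k_j$. Then $\|\xi-\xi'\|_\infty\le36\cdot3\mu J$. For every $j$,
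$$|L_j(\xi')-k_j|\le2D\cdot108\mu J+3\mu J<1.$$
Both numbers are integers, so they are equal. Therefore (10) equals $Z+\Phi(\xi')$. □

Theorem 2 of [5] gives a set of at most $n^{3m}$ solutions that contains an optimal one for every choice of weights. The case $h=0$ of Lemma 5 shows that this exponent cannot be lowered.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $a>b>0$, $m\ge1$ and $n\ge m/c$, there is an instance with $n$ points of unit weight and $m$ ellipses of shape $(a,b)$ whose optimal solutions cover at least $(cn/m)^{3m}$ different sets.*

*For these points, any collection of solutions that contains an optimal one for every choice of positive weights has at least $(cn/m)^{3m}$ elements. In particular, for $m=1$, the reduced candidate list has at least $(cn)^3$ elements.*

*Proof.* Apply Lemma 5 with $h=0$ and $D=25$. It gives at most $N/c$ points, for an absolute constant $c$. One ellipse covers at most $Z$ of them, and at least $(2N+1)^3$ different sets of size $Z$ can be covered.

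Take $N=\lfloor cn/m\rfloor$. Place $m$ copies far apart, and add isolated points to reach $n$. No ellipse covers more than $Z$ points. So each of the $(2N+1)^{3m}$ ways of choosing one of these sets in every copy is optimal, and $2N+1\ge cn/m$.

Let $X$ be one of the resulting unions. Give weight $1$ to its points and $1/n$ to the others. An optimal solution must cover all of $X$. Since $X$ has maximum cardinality, it covers exactly $X$. Hence every such $X$ needs its own element of the collection. □

## 6. A conditional lower bound for every algorithm

Theorem 3 does not restrict an algorithm that looks at the weights or avoids candidate lists. In this section, we reduce satisfiability to the placement of a single ellipse.

The choice of source problem needs care. The Exponential Time Hypothesis, and with it its strong form, has recently been refuted (see [13, Section 1.3]). Max-$k$-SAT can also be solved exponentially faster than by exhaustive search, with a saving that depends on $k$ [14]. These statements concern clauses of bounded length. We know of no algorithm that, for one fixed $\gamma>0$, takes time $2^{(1-\gamma)V}$ on formulas with $V$ variables and any polynomial number of clauses of unbounded length.

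We encode assignments by residues modulo primes, an idea that goes back to [15], and shorten clauses by the branching of [16]. What is specific to the ellipse is that a single form from Definition 2 can read the horizontal shift modulo some primes, the vertical shift modulo others, and the rotation modulo still others.

**Theorem 4.** *Fix rationals $a>b>0$ and a constant $\delta\in(0,1)$. Suppose that the optimal value of MCER, for one ellipse of shape $(a,b)$ and $n$ points of unit weight with $\mathcal O(\log n)$-bit rational coordinates, can be computed in time $\mathcal O(n^{3-\delta})$.*

*Then, for every fixed $k$, satisfiability of CNF formulas with $V$ variables and at most $V^k$ clauses can be decided in time $2^{(1-\delta/3)V+o(V)}$. If all clauses have at most $\lceil\sqrt V\rceil$ literals, the maximum number of simultaneously satisfiable clauses can be computed in the same time.*

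*Proof.* Let $w=\lceil\sqrt V\rceil$, and first consider $h\le V^k$ clauses with at most $w$ literals each.

Let $s=2\lceil\log_2V\rceil$ and $l=\lceil V/(3s)\rceil$. Adding unused variables if needed, divide the variables into three groups, each with $l$ blocks of $s$ variables. Assign to the blocks distinct primes $p\equiv1\pmod4$ in $(2^s,2^{s+1})$. For large $V$, there are enough of them by the prime number theorem for arithmetic progressions. These primes, and a square root of $-1$ modulo each, can be found in time polynomial in $V$.

A vector $\xi=(x,y,z)\in\mathbb Z^3$ encodes an assignment as follows. A block of the first group with prime $p$ receives the $s$ lowest bits of $x\bmod p$. The second and third groups use $y$ and $z$ in the same way. By the Chinese remainder theorem, every assignment is encoded by some vector in $[0,N)^3$, where
$$N=2^{(s+1)l}=2^{V/3+o(V)}.$$

Fix a clause. It meets at most $w$ blocks. Choose an integer $t$ with $0\le t<2^{(s+1)w}$ such that, modulo the prime of each of these blocks,
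$$t\equiv0,\qquad t\equiv1,\qquad\text{or}\qquad t^2\equiv-1,$$
according as the block is in the first, second or third group. The direction $\left(\frac{1-t^2}{1+t^2},\frac{2t}{1+t^2}\right)$ and the scale $(1+t^2)^2$ give the form
$$L(\xi)=(1-t^4)\,x+2t(1+t^2)\,y+\frac{t(1-t^2)}6\,z.$$
Its coefficients are integers because $6$ divides $t^3-t$.

In the three cases, $L(\xi)$ is congruent modulo $p$ to $x$, $4y$ and $3^{-1}tz$, respectively. Each multiplier is invertible modulo $p$. Thus the integer $L(\xi)$ determines all the variables of the clause. We obtain a function $f\colon\mathbb Z\to\{0,1\}$, computable in polynomial time, such that $f(L(\xi))=1$ exactly when $\xi$ satisfies the clause.

Apply Lemma 5 with one such pair $(L,f)$ for each clause, and with $D=2^{\mathcal O(sw)}=2^{o(V)}$. The function $\Phi$ counts the satisfied clauses, and its maximum over $\mathbb Z^3$ is attained in $[0,N)^3$. Hence the optimal value of the resulting instance is $Z$ plus the maximum number of satisfiable clauses. The instance has $n=2^{V/3+o(V)}$ points and is built in time $2^{V/3+o(V)}$. This proves the claim for short clauses.

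Now take an arbitrary formula, in which we may assume that no clause contains a variable twice. While some clause has more than $w$ literals, branch in two ways. Either replace the clause by its first $w$ literals, or set those literals to false and simplify. The formula is satisfiable if and only if one of the branches is.

A path in this tree has at most $h$ steps of the first kind and at most $V/w\le\sqrt V$ of the second. A leaf is determined by the positions of the steps of the second kind, so there are at most $(h+w+1)^w=2^{o(V)}$ leaves. Each is solved by the first part of the proof. □

The exponent three is attained by a standard sweep. By [5, Lemma 3], an optimal placement that covers at least two points can be assumed to have two points on its boundary. For a fixed pair, each angle allows at most two centers [5, Lemma 1], so these placements form a bounded number of algebraic arcs and isolated points. Every other demand point is covered on a bounded number of intervals of each arc. Sorting and scanning their endpoints, for all pairs, takes $\mathcal O(n^3\log n)$ operations on algebraic numbers of bounded degree. Therefore, unless CNF satisfiability admits the speedup in Theorem 4, the exponent of MCER with one ellipse is exactly three, for every fixed pair of rationals $a>b>0$.
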